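\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Ent}{Ent}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of the Equivalence between Priors and Penalties in Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \sloppy

\maketitle

\begin{abstract}
In Variational Inference, a prior acts on the loss as a penalty, through a
Kullback--Leibler divergence. Wolinski, Charpiat and Ollivier determined when this
operation can be reversed, and gave a formula for the log-prior. Their proof rests on
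the convolution theory of tempered distributions. We prove their theorem in full
without this theory. We write a test function as a weighted mixture of variational
posteriors, and read the value of the log-prior on it from the same mixture of
penalties. Beyond the facts needed to state the theorem, the proof takes one ordinary
double integral and one mean value inequality.
\end{abstract}

\section{Introduction}

A regularized model is trained by minimizing an error term plus a penalty. When a
single parameter vector $\theta \in \R^N$ is learned, the penalty can be read as a
negative log-prior \citep{mackay}. In Variational Inference (VI), one learns instead a
density $\beta_{\mu,\nu}$ over $\theta$, with mean $\mu$ and shape parameters $\nu$. A
prior $\alpha$ then produces the penalty:
\begin{align*}
r_\nu(\mu) = \KL(\beta_{\mu,\nu} \| \alpha) .
\end{align*}
The main theorem of \citet[Theorem 1]{wco} goes the other way. It gives conditions
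under which a penalty comes from exactly one tempered distribution $A$, playing the
role of $\ln \alpha$, and it computes $A$.

\paragraph{Where is the work in the known proof?}
The known proof writes the divergence as a convolution, turns the convolution into a
product by the \emph{exchange formula} $\F(T * f) = \F T \cdot \F f$, and divides. Here
$\F$ is the Fourier transform, $T$ a tempered distribution and $f$ a Schwartz function.
The properties of $T * f$ and the exchange formula are quoted from \citet{sw}. All the
analysis lies in these quotations: for the densities at hand, the exchange formula is a
restatement of the theorem (Remark~\ref{rem:exchange}). So a simpler proof has to reduce
the work behind them.

\paragraph{Can we work on test functions instead?}
We divide a test function, which is an ordinary function, and leave the equation
untransformed. Let $m$ be the characteristic function of $\beta_{0,\nu}$, and let $\psi$
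be smooth with compact support. By Fubini's theorem:
\begin{align*}
\F\psi = \int w(\mu)\, \beta_{\mu,\nu} \dd\mu , \qquad w = \F(\psi/m) .
\end{align*}
Up to a sign and an entropy, the penalty is the value of $A$ on $\beta_{\mu,\nu}$.
Integrating it against $w$ therefore gives the value of $A$ on $\F\psi$, and this is the
desired formula. The one point to justify is that $A$ commutes with the integral.

Our contributions are the following:
\begin{enumerate}
\item we prove the theorem of \citet{wco}, under the same hypotheses, from a single
estimate in a single norm (Theorem~\ref{thm:main});
\item we obtain existence, uniqueness, the formula and the necessity of the conditions
on the penalty from one identity, and we deduce their characterization of Bayesian
penalties without intermediate lemmas (Corollary~\ref{cor:main}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:vi} fixes the
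setup. Section~\ref{sec:main} contains the definitions, the theorem and its proof.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:discussion} compares
the proof with the known one.

\section{Related Work} \label{sec:related}

Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are due to \citet{wco}. Their
method, the exchange formula followed by a division, is the standard one for convolution
equations in spaces of distributions. \citet{zw} used it earlier to prove uniqueness in
measurement error models, for more general kernels. The exchange formula goes back to
Schwartz; proofs are in \citet[Chap.~I.3]{sw} and \citet[Theorem 7.19]{rudin}. With a
different aim, \citet{gc} inverts certain Schwartz kernels by iterated convolutions. We
know of no earlier proof of Theorem~\ref{thm:main} other than the standard one.

The two ideas that we combine are classical. First, writing a function with compactly
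supported Fourier transform as a mixture of translates of a kernel is the division step
in the Tauberian theorem of \citet{wiener}; see \citet{korevaar} for a treatment of that
theorem by distributions. In statistics, our weight $w$ is the \emph{deconvoluting
kernel} of \citet{ch} and \citet{sc}. Second, we pass a linear form through an integral
by making the integrand take finitely many values. This is the idea behind the integral
of \citet{bochner}, and it plays the part of the Riemann sums in \citet{sw}. We use no
theorem of Tauberian theory or of vector-valued integration. Our point is that the most
elementary forms of these two ideas already give the whole result.

\section{Variational Inference} \label{sec:vi}

Given an error term $\ell$ and a prior $\alpha$, VI minimizes
$\mathbb{E}_{\theta\sim\beta}\, \ell(\theta) + \KL(\beta\|\alpha)$ over a family of
probability densities $\beta$, the \emph{variational posteriors}. Let
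$\Ent(\beta) = -\int \beta \ln\beta$ and $\langle A, \beta\rangle = \int A\beta$. For
$\alpha = \exp(A)$, we have:
\begin{align}
\KL(\beta \| \exp(A)) = -\Ent(\beta) - \langle A, \beta\rangle . \label{eqn:kl}
\end{align}
The right-hand side involves $A$ only as a linear form. As in the proof of \citet{wco},
it is the meaning of the left-hand side when $\exp(A)$ is not normalized, or when $A$ is
a tempered distribution.

\section{From Penalties to Priors} \label{sec:main}

We first recall what is needed to state the theorem. The proof uses nothing more from
the theory of distributions.

\subsection{Reminder on Tempered Distributions}

For $x \in \R^N$, let $|x| = \max_j |x_j|$. For an integer $p \geq 0$ and
$f : \R^N \to \mathbb{C}$, let:
\begin{align*}
\|f\|_p = \max_{\gamma} \, \sup_{\theta} \, (1+|\theta|)^p \, |\partial^\gamma f(\theta)| ,
\end{align*}
where $\partial^\gamma$ ranges over the partial derivatives of order $0$ to $p$.

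\paragraph{Spaces $\Sw$ and $\Sw'$.}
The Schwartz class $\Sw$ consists of the smooth functions for which all these norms are
finite. It contains the space $C_c^\infty$ of smooth, compactly supported functions. A
linear form $T$ on $\Sw$ is a \emph{tempered distribution}, written $T \in \Sw'$, if
there are $C$ and $p$ such that $|\langle T, f\rangle| \leq C\|f\|_p$ for all
$f \in \Sw$. A continuous function of polynomial growth defines one by integration.

\paragraph{Fourier transform.}
For $f \in \Sw$, let $\F f(\xi) = \int f(x) e^{-i x\cdot\xi} \dd x$. The statement of the
theorem presupposes two facts \citep[Theorems 7.7, 7.10 and 7.15]{rudin}:
\begin{enumerate}[label=(F\arabic*)]
\item $\F$ is a bijection of $\Sw$, and $\langle \F T, f\rangle := \langle T, \F f\rangle$
defines a bijection of $\Sw'$; \label{fact:fourier}
\item a tempered distribution is determined by its values on $C_c^\infty$.
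\label{fact:dense}
\end{enumerate}

\paragraph{Quotients.}
Let $m$ be smooth and without zeros. Then $\psi \mapsto \psi/m$ is a bijection of
$C_c^\infty$. For $T \in \Sw'$, the quotient $T/m$ is the linear form
$\psi \mapsto \langle T, \psi/m\rangle$ on $C_c^\infty$. We write $T/m \in \Sw'$ if it
extends to a tempered distribution; the extension is unique by \ref{fact:dense}.

\subsection{Main Result}

\paragraph{Notation and statement.}
Let $\check\beta(\theta) = \beta(-\theta)$. The characteristic function of
$\beta_{0,\nu}$ is:
\begin{align*}
m_\nu(\xi) := \F\check\beta_{0,\nu}(\xi) = \int \beta_{0,\nu}(z)\, e^{i z\cdot\xi} \dd z .
\end{align*}

\begin{assumption} \label{assum}
For every $\nu$, the probability densities $\beta_{\mu,\nu}$, $\mu \in \R^N$, satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\beta_{\mu,\nu}(\theta) = \beta_{0,\nu}(\theta-\mu)$;
\item $\beta_{0,\nu} \in \Sw$, and $\Ent(\beta_{0,\nu})$ is finite;
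\item $m_\nu$ has no zero.
\end{enumerate}
\end{assumption}

\begin{theorem}[\citealp{wco}] \label{thm:main}
Under Assumption~\ref{assum}, let $r_\nu$ be a penalty such that:
\begin{enumerate}[label=(\roman*)]
\item $r_\nu \in \Sw'$; \label{cond:i}
\item $\F r_\nu / m_\nu \in \Sw'$. \label{cond:ii}
\end{enumerate}
Then the equation between tempered distributions in the variable $\mu$:
\begin{align}
r_\nu(\mu) = \KL(\beta_{\mu,\nu} \| \exp(A_\nu)) \label{eqn:problem}
\end{align}
has exactly one solution $A_\nu \in \Sw'$, namely:
\begin{align}
A_\nu = -\Ent(\beta_{0,\nu}) - \F^{-1}\left[\frac{\F r_\nu}{m_\nu}\right] .
\label{eqn:formula}
\end{align}
Conversely, if \eqref{eqn:problem} has a solution in $\Sw'$, then \ref{cond:i} and
\ref{cond:ii} hold.
\end{theorem}

\begin{proof}
We fix $\nu$ and omit it. Take any $A \in \Sw'$ and set $B := -\Ent(\beta_0) - A$. Each
$\beta_\mu$ has integral $1$ and the same entropy as $\beta_0$, so \eqref{eqn:kl} reads:
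\begin{align*}
k(\mu) := \KL(\beta_\mu \| \exp(A)) = \langle B, \beta_\mu\rangle .
\end{align*}
Fix $C$ and $p$ such that $|\langle B, f\rangle| \leq C\|f\|_p$ on $\Sw$.

\medskip\noindent\emph{Step 1: the estimate.}
If $|\mu'| \leq |\mu|$, every $z$ on the segment $[\mu',\mu]$ satisfies
$1+|\theta| \leq (1+|\mu|)(1+|\theta-z|)$. So the mean value theorem, applied to each
$z \mapsto \partial^\gamma\beta_0(\theta-z)$, gives:
\begin{align}
\|\beta_\mu - \beta_{\mu'}\|_p \leq L\, (1+|\mu|)^p\, |\mu-\mu'| ,
\qquad L := N\|\beta_0\|_{p+1} . \label{eqn:estimate}
\end{align}
Thus $k$ is continuous and, taking $\mu' = 0$, of polynomial growth. So $k \in \Sw'$.

\medskip\noindent\emph{Step 2: the mixture.}
Let $\psi \in C_c^\infty$ and $w := \F(\psi/m) \in \Sw$. The substitution
$z = \theta-\mu$ gives
$\int e^{-i\mu\cdot\xi}\beta_\mu(\theta)\dd\mu = m(\xi)\,e^{-i\theta\cdot\xi}$. We
multiply by $\psi(\xi)/m(\xi)$ and integrate over $\xi$. Since $\psi/m$ and $\beta_0$ are
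integrable, Fubini's theorem yields:
\begin{align}
\int w(\mu)\,\beta_\mu(\theta)\dd\mu = \F\psi(\theta) . \label{eqn:mixture}
\end{align}

\medskip\noindent\emph{Step 3: applying $B$ to the mixture.}
Let $n \geq 1$. For $|\mu| \leq n$, let $q(\mu)$ be $\mu$ with each coordinate rounded
towards $0$ to a multiple of $1/n$. For $|\mu| > n$, let $q(\mu) = 0$. In both cases,
$|q(\mu)| \leq |\mu|$ and $|\mu - q(\mu)| \leq (1+|\mu|)^2/n$. As $q$ takes finitely many
values, $\int w(\mu)\beta_{q(\mu)}\dd\mu$ is a finite linear combination, and $B$ commutes
with it by linearity. Hence, by \eqref{eqn:mixture}, with
$\Delta_\mu := \beta_\mu - \beta_{q(\mu)}$:
\begin{align*}
\langle B, \F\psi\rangle - \int w k
= \Big\langle B, \int w(\mu)\Delta_\mu \dd\mu \Big\rangle
- \int w(\mu) \langle B, \Delta_\mu\rangle \dd\mu .
\end{align*}
We may differentiate in $\theta$ under the first integral on the right, since $w$ is
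integrable and the derivatives of $\beta_0$ are bounded. So each of the two terms on the
right has modulus at most:
\begin{align*}
C\int |w(\mu)|\,\|\Delta_\mu\|_p \dd\mu
\;\leq\; \frac{CL}{n}\int |w(\mu)|\,(1+|\mu|)^{p+2}\dd\mu ,
\end{align*}
by \eqref{eqn:estimate}. The last integral is finite. Letting $n \to \infty$, we get:
\begin{align}
\langle B, \F\psi\rangle = \int k(\mu)\, \F(\psi/m)(\mu)\dd\mu
\qquad \text{for all } \psi \in C_c^\infty . \label{eqn:key}
\end{align}

\medskip\noindent\emph{Conclusion.}
By the definitions, \eqref{eqn:key} says that $\F B = \F k/m$. So $k$ satisfies
\ref{cond:i} and \ref{cond:ii}, which is the converse. Moreover, $T \mapsto \F T/m$ is
injective on $\Sw'$ by \ref{fact:fourier} and \ref{fact:dense}. Therefore, for $r$
satisfying \ref{cond:i} and \ref{cond:ii}:
\begin{align*}
k = r \quad\Leftrightarrow\quad \F B = \F r/m
\quad\Leftrightarrow\quad B = \F^{-1}[\F r/m] .
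\end{align*}
The first equality is \eqref{eqn:problem}, and the last one is \eqref{eqn:formula}.
\end{proof}

\paragraph{Remarks about Theorem~\ref{thm:main}.}
By Step 1, the right-hand side of \eqref{eqn:problem} is continuous. So
\eqref{eqn:problem} holds at every $\mu$ for a continuous penalty, and at almost every
$\mu$ for a locally integrable one. No more can be asked, since \ref{cond:i} and
\ref{cond:ii} ignore null sets.

\citet{wco} call $A_\nu$ a function in $\Sw'$. This must be read as a generalized
function: the penalty $r_\nu = \check\beta_{0,\nu}$ satisfies \ref{cond:i} and
\ref{cond:ii}, and gives $A_\nu = -\Ent(\beta_{0,\nu}) - \delta$, with $\delta$ the Dirac
mass at $0$.

\begin{remark} \label{rem:exchange}
Given $B \in \Sw'$, apply Theorem~\ref{thm:main} to $r_\nu = \F^{-1}[m_\nu \F B]$. It gives
$r_\nu(\mu) = \langle B, \beta_{\mu,\nu}\rangle = (B * \check\beta_{0,\nu})(\mu)$, which is
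the exchange formula for $\check\beta_{0,\nu}$. The known proof is the reverse deduction.
So the two statements have the same content, and this is why we have not quoted the
formula.
\end{remark}

\paragraph{Consequences for the prior.}
A prior must be a probability density, and it must be the same for all $\nu$. On the
other hand, a penalty matters only up to an additive constant.

\begin{corollary}[\citealp{wco}] \label{cor:main}
Under Assumption~\ref{assum}, the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item there are a probability density $\alpha$ with $\ln\alpha \in \Sw'$ and a real $K$
such that $r_\nu(\mu) + K = \KL(\beta_{\mu,\nu}\|\alpha)$ for every $\nu$;
\item Conditions \ref{cond:i} and \ref{cond:ii} hold for every $\nu$, and
\eqref{eqn:formula} is a real function $A$, independent of $\nu$, with
$\int\exp(A) < \infty$.
\end{enumerate}
In that case, necessarily, $K = \ln\int\exp(A)$ and $\alpha = \exp(A-K)$.
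\end{corollary}

\begin{proof}
By \eqref{eqn:kl}, the equation in (1) says that $\ln\alpha + K$ solves
\eqref{eqn:problem} for every $\nu$. By Theorem~\ref{thm:main}, this happens exactly when
\ref{cond:i} and \ref{cond:ii} hold and $A_\nu = \ln\alpha + K$ for every $\nu$. Finally,
$\exp(A-K)$ has integral $1$ exactly when $\int\exp(A) = e^K$.
\end{proof}

\section{Example} \label{sec:example}

We recover the result of \citet{wco} on the $\mathcal{L}^2$ penalty. Under
Assumption~\ref{assum} with $N = 1$, let $\beta_{\mu,\nu}$ have mean $\mu$ and variance
$v(\nu)$, and let $r_\nu(\mu) = a(\nu) + \frac12 b(\nu)\mu^2$. Since $\theta^2 - v(\nu)$
has mean $\mu^2$ under $\beta_{\mu,\nu}$, one solution of \eqref{eqn:problem} is:
\begin{align*}
A_\nu(\theta) = -\Ent(\beta_{0,\nu}) - a(\nu) - \tfrac12 b(\nu)\,(\theta^2 - v(\nu)) .
\end{align*}
By the converse in Theorem~\ref{thm:main}, Conditions \ref{cond:i} and \ref{cond:ii} hold,
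so there is no other solution. No Fourier transform has to be computed. By
Corollary~\ref{cor:main}, the penalty comes from a prior if, and only if, $b$ is a
positive constant and $a(\nu) + \Ent(\beta_{0,\nu}) - \frac12 b\,v(\nu)$ is constant. The
prior is then $\mathcal{N}(0,1/b)$.

\section{Discussion} \label{sec:discussion}

\paragraph{What has been simplified.}
Both proofs take \ref{fact:fourier} and \ref{fact:dense} for granted, and both use the fact
that averaging a plane wave multiplies it by $m$. The table lists what else the known
proof calls on, including the results that it quotes, and what stands in its place here.

\begin{center}
\begin{tabular}{p{.52\linewidth}p{.38\linewidth}}
\toprule
Known proof & This proof \\
\midrule
Convolution of $\Sw'$ with $\Sw$: growth bounds, and smoothness through difference
quotients converging in $\Sw$
& Inequality \eqref{eqn:estimate}; $k$ is never differentiated \\
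\addlinespace
Riemann sums converging in $\Sw$, or integration with values in a Fr\'echet space
& Inequality \eqref{eqn:estimate} again, integrated against $|w|$ \\
\addlinespace
Product of $\Sw'$ by $\Sw$, exchange formula on $\Sw$ and then on $\Sw'$, division of the
resulting equation
& The double integral \eqref{eqn:mixture} \\
\addlinespace
Entropy term handled by $\F 1 = (2\pi)^N\delta$ and $\delta/m = \delta$
& Entropy absorbed in $B$ \\
\bottomrule
\end{tabular}
\end{center}

A reader who grants the exchange formula can deduce the theorem in a few lines, but by
Remark~\ref{rem:exchange} has granted its content. Our comparison is between proofs in
which that content is proved.

\paragraph{Less regular variational families.}
\citet{wco} point to a trade-off between the regularity of the posteriors and the size of
the space of log-priors; see also \citet{zw}. Since our proof uses one norm, it makes this
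trade-off explicit for uniqueness. Let $p > N$, and let $A$ be a linear form on the $C^p$
functions with $\|f\|_p < \infty$, bounded for that norm. Then $B$ is such a form too. In
place of $\beta_0 \in \Sw$, assume that $\beta_0$ is $C^{p+1}$, with
$\|\beta_0\|_{p+1} < \infty$ and a finite moment of order $s = N+p+3$. Then $\psi/m$ is
$C^s$ with compact support, so $w(\mu) = O((1+|\mu|)^{-s})$ and the last integral in Step 3
converges. Steps 1--3 apply unchanged, and \eqref{eqn:key} still recovers $A$, as a tempered
distribution, from its penalty. We make no claim about existence in this wider setting.

\section{Conclusion}

We have derived the correspondence between penalties and priors from one identity: a test
function with compactly supported Fourier transform is a weighted mixture of variational
posteriors, and the log-prior commutes with this mixture. The argument covers every
tempered log-prior, and needs only calculus beyond the facts used to state the result.

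\end{document}
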